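\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\sg}{\Sigma}
\newcommand{\hsg}{\widehat\Sigma}
\newcommand{\bfX}{{\bf X}}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calU}{\mathcal U}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks

\title{Exact screening can make the beta-mixture\\ covariance posterior inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

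\begin{document}
\maketitle

\begin{abstract}
The screened beta-mixture prior fixes at zero the entries of a covariance matrix whose sample correlations are small, and shrinks the others. We ask whether the screening is harmless when it makes no mistake, and show that it is not. For $p\asymp n^\beta$, we construct covariance matrices with bounded degree and bounded spectrum whose support the screening recovers exactly. The posterior nevertheless overestimates one variance by at least order $n^{(\beta-1)/2-\eta}$ when $\beta\le1$, with $\eta$ arbitrarily small, and by a constant when $\beta>1$. The exponent is sharp, so $\beta=1$ is the threshold for entrywise consistency. The damage is done by the correct zeros. Without screening, the same prior has a polynomially smaller entrywise error for every $\beta<1$, and it is minimax for $\beta<1/2$. For every $\beta$, adding a few false positives to the screened set restores the minimax rate on our matrices.
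\end{abstract}

\section{Introduction}\label{sec:intro}

Let the rows of $\bfX_n=(X_1,\ldots,X_n)^T$ follow the model
\begin{equation}\label{model}
X_i\mid\sg\ \stackrel{iid}{\sim}\ N_p(0,\sg),\qquad i=1,\ldots,n,
\end{equation}
where $p\asymp n^\beta$ for some $\beta>0$. The true covariance matrix $\sg_0$ has eigenvalues bounded away from zero and infinity, and a bounded number of nonzero entries in each row. Our interest is in inference for its individual entries.

For frequentist estimators this is an easy setting. The sample covariance has entrywise error of order $\sqrt{\log p/n}$, which is the minimax rate even over diagonal matrices. Thresholding attains the same rate in spectral norm and recovers the support under a beta-min condition \citep{bickel,cailiu,caizhou}. For penalized likelihood, \citet{lamfan} obtained Frobenius rates. \citet{chaudhuri} studied maximum likelihood with known zeros, which uses the zeros to estimate the other entries more efficiently.

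Bayesian proposals include the priors of \citet{khare} for a given graph and the spike and slab prior of \citet{wang}. Posterior convergence rates in Frobenius norm were proved by \citet{bm} for the beta-mixture (BM) prior and by \citet{sung} for a spike and slab prior. \citet{ppp} obtained spectral norm rates by post-processing draws from an unstructured posterior. To make the BM prior scalable, \citet{sbm} introduced the screened beta-mixture (SBM) prior, which first fixes at zero all entries with small sample correlations. They proved that the screening is selection consistent and that, for $\beta<1$, the posterior is at least nearly minimax in Frobenius norm. They also applied the method with $p>n$ and reported its entrywise error in simulations. Their posterior theory covers neither that regime nor that loss.

In this paper, we ask what the screening does to the posterior when it is exactly right. In that case it supplies only true information, and one would expect it to help. We prove the following.
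\begin{enumerate}
\item After exact screening, the posterior error in a single variance can be almost as large as the Frobenius error of the whole matrix. For every $\beta>1$, the posterior of that variance can be inconsistent (Theorem \ref{thm:screened}).
\item Without screening, the entrywise error is at most of order $\sqrt{\log p/n}+p(\log n)^2/n$. This is polynomially smaller for every $\beta<1$ (Theorem \ref{thm:unscreened}).
\item For every $\beta$, the matrices in the first result are estimated at the minimax rate once certain false positives are added to the screened set (Theorem \ref{thm:stable} and Corollary \ref{cor:repair}).
\end{enumerate}
Table \ref{tab} summarizes the comparison. We are not aware of earlier entrywise rates for either posterior, beyond those implied by the Frobenius bounds.

\begin{table}[ht]
\centering
\caption{Entrywise error on the matrices of Theorem \ref{thm:screened}, ignoring logarithmic factors in the upper bounds.}\label{tab}
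\begin{tabular}{lccc}
\toprule
Entries left free by the prior & $\beta<1/2$ & $1/2\le\beta<1$ & $\beta>1$\\
\midrule
The true support (SBM) & $\gtrsim n^{(\beta-1)/2-\eta}$ & $\gtrsim n^{(\beta-1)/2-\eta}$ & $\gtrsim1$\\
All entries (BM) & $\lesssim n^{-1/2}$ & $\lesssim n^{\beta-1}$ & open\\
The true support and some zeros & $\lesssim n^{-1/2}$ & $\lesssim n^{-1/2}$ & $\lesssim n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

That many small biases can add up is an old observation \citep{neyman}. For Bayesian procedures it is discussed by \citet{ritov} and \citet{hahn}. Here the target is the variance of one observed variable, which is correlated with only two others, and the accumulation is caused by correct model selection. \citet{sarkar} studied posterior inconsistency in spectral norm for unstructured priors with $p\asymp n$, where the sample covariance fails as well. In our examples the screened sample covariance is rate optimal. The closest technical antecedent is \citet{ravikumar}. Their analysis of the graphical lasso involves the $\ell_\infty$ operator norm of a restricted inverse Hessian, and we borrow their use of Brouwer's theorem to locate solutions of a score equation.

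Section \ref{sec:prior} recalls the priors, and Section \ref{sec:example} constructs the matrices. The results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:disc}. All proofs are in the appendices.

\section{Screened Beta-Mixture Prior}\label{sec:prior}

\subsection{Screening and prior}

A \emph{pattern} is a set $G\subset\{(j,k):1\le j<k\le p\}$, viewed as a graph. Let $\calL_G$ be the space of symmetric matrices whose off-diagonal support lies in $G$, and let $S_0$ be the off-diagonal support of $\sg_0$. With $\hsg=(\hat\sigma_{jk})=\bfX_n^T\bfX_n/n$, the screened set is
\[
\hat S_r=\big\{(j,k):j<k,\ |\hat\sigma_{jk}|>r\sqrt{\hat\sigma_{jj}\hat\sigma_{kk}}\big\}.
\]
We use the shape parameters recommended by \citet{sbm}, for which the beta mixture is the horseshoe density \citep{carvalho}
\begin{equation}\label{horseshoe}
h(x)=\frac1{\sqrt{2\pi^3}\,\tau_1}\int_0^\infty\frac{e^{-ux^2/(2\tau_1^2)}}{1+u}\,du .
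\end{equation}
Let $\calU(\epsilon)$ be the set of symmetric matrices with all eigenvalues in $(\epsilon,\epsilon^{-1})$. For a pattern $G$, define a prior on $\calL_G$ by
\begin{equation}\label{prior}
\pi_G(\sg)\ \propto\ \prod_{(j,k)\in G}h(\sigma_{jk})\prod_{j=1}^pe^{-\lambda\sigma_{jj}/2}\ I\{\sg\in\calU(\epsilon)\}.
\end{equation}
The SBM prior $\pi_{\rm SBM}$ takes $G=\hat S_r$. The BM prior $\pi_{\rm BM}$ takes $G$ to be all pairs.

\subsection{Amplification factor of a pattern}

We write $\|\cdot\|_{\max}$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the largest absolute entry, the spectral norm, the Frobenius norm and the largest absolute column sum of a matrix. The \emph{coordinates} $e$ of $\calL_G$ are the diagonal positions and the pairs in $G$. Let $E_e$ be the symmetric matrix with ones at $e$ and its transpose, and zeros elsewhere. The Fisher information of the pattern and its amplification factor are
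\[
\calI_G(\sg)=\Big(\tfrac12\tr(\sg^{-1}E_e\sg^{-1}E_{e'})\Big)_{e,e'},\qquad
\kappa_G(\sg)=\|\calI_G(\sg)^{-1}\|_1 .
\]
To first order, the prior displaces the posterior by $n^{-1}\calI_G^{-1}\nabla\log\pi_G$. Thus $\kappa_G$ measures how much shrinkage can collect in one entry. When $G$ contains all pairs, $\calI_G^{-1}$ has entries $\sigma_{jj'}\sigma_{kk'}+\sigma_{jk'}\sigma_{kj'}$, so $\kappa_G\le2\|\sg\|_1^2$ is bounded in our setting. Imposing zeros reduces $\calI_G^{-1}$ in the positive semidefinite order. We will see that it can nevertheless raise $\kappa_G$ almost to $\sqrt p$.

\section{Covariance Matrices Whose Zeros Amplify Shrinkage}\label{sec:example}

\subsection{Construction}

Fix an integer $m\ge4$. Define $q\in(0,1)$ and $A$ by
\begin{equation}\label{qA}
2m^2(q+q^{-1})=6m^2+2m+1,\qquad A=qm .
\end{equation}
Since $3<q+q^{-1}<10/3$, we have $1/3<q<1/2$, and hence $A>m/3>1$.

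Take a rooted tree in which each internal node has $m^2$ children. The root $o$ has level $\ell(o)=0$, and the leaves have level $K+1$. Write $w\leftarrow v$ if $w$ is a child of $v$. Assign signs $s_v=\pm1$ by setting $s_o=1$ and giving the sign $s_v$ to exactly $(m^2+m)/2$ children of $v$. Then $\sum_{w\leftarrow v}s_w=ms_v$.

Attach a variable $U_v$ to every node. To every node with $\ell(v)\le K$ attach two more,
\begin{equation}\label{gadget}
Y_v=\sqrt m\,U_v+\sum_{w\leftarrow v}U_w+\varepsilon_v,\qquad
Z_v=-\sqrt m\,s_vU_v+\sum_{w\leftarrow v}s_wU_w+\varepsilon_v',
\end{equation}
where all $U_v,\varepsilon_v,\varepsilon_v'$ are independent standard normal. We call $Y_v$ and $Z_v$ \emph{twins}. Variables inherit the level of their node. Add independent standard normal variables of level $K+1$ to bring the total to $p$, and count them among the $U$'s. List the $U$'s first, starting with $U_o$, so that $\sigma_{11}$ is the variance of $U_o$. The covariance matrix is
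\[
\sg_*=LL^T,\qquad L=\begin{pmatrix}I&0\\B&I\end{pmatrix},\qquad L^{-1}=\begin{pmatrix}I&0\\-B&I\end{pmatrix},
\]
where $B$ holds the coefficients in \eqref{gadget}. Both $\sg_*$ and $\Omega_*=\sg_*^{-1}$ have a bounded number of nonzero entries in each row. These entries are bounded, and they join variables whose levels differ by at most one. In particular, $\sg_*\in\calU(2\epsilon_0)$ for some $\epsilon_0$ depending only on $m$.

Let $G^+$ consist of the pairs in the support of $B$, together with the pairs of $Y$ or $Z$ variables that load on a common $U$. Its degree is at most $d=3m^2+4$. Twins are uncorrelated, because $\Cov(Y_v,Z_v)=-ms_v+\sum_{w\leftarrow v}s_w=0$. Every other pair in $G^+$ shares exactly one $U$, so its covariance is at least one in absolute value.

We obtain $\sg_0$ from $\sg_*$ by changing the covariance of each pair of twins at level $K$ to
\[
b=(\log n)/\sqrt n .
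\]
We call these entries \emph{weak}. For large $n$ we have $\sg_0\in\calU(\epsilon_0)$, and $\|\sg_0^{-1}\|_1$ is bounded by a Neumann series. The support $S_0$ is $G^+$ without the twin pairs at levels $0,\ldots,K-1$.

Finally, for a small constant $\delta_0>0$, let $K$ be the largest integer such that
\begin{equation}\label{K}
4m^{2K+2}\le p\qquad\text{and}\qquad \mu_n:=\frac{A^K}{nb}\le\delta_0 .
\end{equation}
The first inequality ensures that the tree uses at most $p$ variables. By maximality of $K$,
\begin{equation}\label{mu}
\mu_n\gtrsim\min\Big\{1,\frac{p^{\theta}}{\sqrt n\log n}\Big\},\qquad
\theta=\frac{\log A}{2\log m}>\frac12-\frac{\log3}{2\log m}.
\end{equation}

\subsection{Interpretation}

A sum and a difference of two variables are uncorrelated exactly when the two variances agree \citep{pitman,morgan}. Construction \eqref{gadget} turns a zero covariance into a relation among variances in the same way. If only the variances of the $U$'s may vary, then $\Cov(Y_v,Z_v)=0$ reads
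\[
s_v\Var(U_v)=\frac1m\sum_{w\leftarrow v}s_w\Var(U_w).
\]
A shift of $s_wt$ at each of the $m^2$ children then forces a shift of size $m|t|$ at the parent. The other free entries absorb part of this, and Lemma \ref{lem:tree} shows that the factor left is $A$.

The weak entries are large enough to pass the screening. The horseshoe pulls each of them towards zero by about $1/(nb)$, which is less than one standard error. The zeros multiply this bias by $A$ at each level, so it has size $\mu_n$ at the root.

\section{Theoretical Results}\label{sec:theory}

\subsection{Posterior after exact screening}

We use the following conditions.
\begin{enumerate}
\item[\bf (C1)] $p\asymp n^\beta$, $\sg_0\in\calU(\epsilon_0)$, and $S_0$ has degree at most $d$, for constants $\beta>0$, $\epsilon_0\in(0,1)$ and $d$.
\item[\bf (C2)] $\lambda>0$ and $\epsilon\in(0,\epsilon_0)$ are constants, and $n^{-a_0}\lesssim\tau_1\lesssim\sqrt{\log p}/(p\sqrt n)$ for some constant $a_0$.
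\item[\bf (C3)] $r=C_{\rm th}\sqrt{\log(n\vee p)/n}$ for a constant $C_{\rm th}\ge2$.
\end{enumerate}
Condition (C2) allows both the values of $\tau_1$ in the theory of \citet{sbm} and the value they recommend in practice. Condition (C3) is their condition for selection consistency. Under (C3), their Theorem 4.2 gives $\bbP_0(\hat S_r=S_0)\to1$ whenever the smallest nonzero absolute correlation is of larger order than $\sqrt{\log(n\vee p)/n}$.

\begin{theorem}[Exact screening]\label{thm:screened}
Let $p\asymp n^\beta$ and $0<\eta<\beta/2$. Let $\sg_0$ be the matrix of Section \ref{sec:example}, with $m$ so large that $\beta\log3<2\eta\log m$. Assume (C2) and (C3), and let $\delta_0$ be a sufficiently small constant. Then (C1) holds, and there is $c>0$ such that, with $\bbP_0$-probability tending to one, $\hat S_r=S_0$ and
\[
\pi_{\rm SBM}\Big\{\sigma_{11}-\sigma_{0,11}\ge c\min\big(1,\,n^{(\beta-1)/2-\eta}\big)\ \Big|\ \bfX_n\Big\}\ge1-\frac1n .
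\]
\end{theorem}

Since $\sigma_{11}>0$, the posterior mean obeys the same lower bound with a smaller $c$. Equal-tailed credible intervals for $\sigma_{11}$ of any fixed level have coverage tending to zero, for every $\beta>0$. For $\beta>1$, taking $\eta\le(\beta-1)/2$ makes the posterior inconsistent.

The exponent cannot be improved. If $\beta<1$, (C1) and (C2) hold, and the screening is exact with probability tending to one, then Lemmas \ref{lem:horseshoe} and \ref{lem:frob} show that the posterior concentrates on
\[
\|\sg-\sg_0\|_{\max}\le\|\sg-\sg_0\|\le\|\sg-\sg_0\|_F\lesssim n^{(\beta-1)/2}\log n .
\]
This is essentially Theorem 4.3 of \citet{sbm}. Their restriction $\beta<1$ therefore marks the true threshold for consistency in the maximum and spectral norms, although these losses permit consistent estimation for all $\beta$.

The choice $\epsilon=0$, which is used in practice, does not avoid the problem. That posterior, conditioned on $\calU(\epsilon_0/2)$, is the posterior with $\epsilon=\epsilon_0/2$. A small ball around $\sg_0$ in $(\calL_{S_0},\|\cdot\|_{\max})$ lies inside $\calU(\epsilon_0/2)$. Hence the lower bound holds for $\|\sg-\sg_0\|_{\max}$ when $\epsilon=0$.

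\subsection{Posterior without screening}

The next theorem applies to every matrix satisfying (C1) and needs no beta-min condition.

\begin{theorem}[No screening]\label{thm:unscreened}
Assume (C1) with $\beta<1$, and (C2). For a large constant $M$,
\[
\pi_{\rm BM}\Big\{\|\sg-\sg_0\|_{\max}>M\Big(\sqrt{\frac{\log p}n}+\frac{p(\log n)^2}n\Big)\ \Big|\ \bfX_n\Big\}\longrightarrow0
\quad\text{in $\bbP_0$-probability.}
\]
\end{theorem}

This is the minimax rate when $\beta<1/2$. For any $\beta<1$, take $\eta<\min(\beta,1-\beta)/2$ in Theorem \ref{thm:screened}. With the same data and hyperparameters, exact screening then increases the error in $\sigma_{11}$ by a power of $n$. In particular, the total variation distance between the BM and SBM posteriors of $\sigma_{11}$ tends to one. At $\beta=1/2$ the two errors are roughly $n^{-1/2}$ and $n^{-1/4}$.

\subsection{Posterior with false positives}

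When $\beta>1$, the Frobenius rate diverges and cannot be used to localize the posterior. The following theorem holds for all $\beta$.

\begin{theorem}[Patterns with small amplification]\label{thm:stable}
Assume (C1), (C2) and $\|\sg_0^{-1}\|_1=O(1)$. Let $G\supset S_0$ be a nonrandom pattern of bounded degree such that $\kappa=\kappa_G(\sg_0)$ satisfies $\kappa^2\sqrt{\log p/n}\to0$. For a large constant $M$,
\[
\pi_G\Big\{\|\sg-\sg_0\|>M\kappa\sqrt{\frac{\log p}n}\ \Big|\ \bfX_n\Big\}\longrightarrow0\quad\text{in $\bbP_0$-probability.}
\]
\end{theorem}

For example, suppose that the connected components of $S_0$ have bounded size. Then $\sg_0$ and $\calI_{S_0}(\sg_0)$ are block diagonal with blocks of bounded size, so $\kappa_{S_0}=O(1)$ and exact screening is safe. For the matrices of Section \ref{sec:example}, it is the larger pattern $G^+$ that has bounded amplification.

\begin{corollary}\label{cor:repair}
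In the setting of Theorem \ref{thm:screened}, $G^+$ consists of $S_0$ and fewer than $p/900$ pairs at which $\sg_0$ is zero. For every $\beta>0$, the posterior under $\pi_{G^+}$ converges at rate $\sqrt{\log p/n}$ in the maximum and spectral norms.
\end{corollary}

For $\beta>1$, the beta-mixture posterior is thus inconsistent on the true graph and rate optimal on a slightly larger, incorrect one.

\section{Discussion}\label{sec:disc}

We have shown that selection consistency and a nearly minimax Frobenius rate do not together justify inference about individual entries after screening. A shrinkage prior can release a zero when the likelihood pushes against it, and the proof of Theorem \ref{thm:unscreened} rests on this. A screened zero cannot be released, so it passes the bias on to neighbouring entries. The failure is easy to detect, since posterior draws then lie much farther than $\sqrt{\log p/n}$ from $\hsg$ in maximum norm.

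Our lower bound is asymptotic and worst case. The degree and condition number are fixed in $n$, but they grow as $\eta\downarrow0$. It does not conflict with the simulations of \citet{sbm}, where screening did not increase the entrywise error. We have not treated thresholds below (C3), which admit false positives at random locations. We also do not know whether the unscreened posterior is entrywise minimax for $1/2\le\beta<1$, or entrywise consistent for $\beta\ge1$.

\appendix
\section*{Appendix A. Proof of main results}

Throughout, $n$ is large, $\gamma_n=\sqrt{\log n/n}\asymp\sqrt{\log p/n}$, $W=\hsg-\sg_0$ and $\Omega=\sg^{-1}$. The constants $c,C$ may change from line to line. They do not depend on $n$, $K$, $\delta_0$ or the large constants called $M$. Bernstein's inequality for Gaussian quadratic forms \citep{vershynin} gives, for nonrandom symmetric $V$ with $\|V\|_F\le1$,
\begin{equation}\label{bern}
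\bbP_0\{|\tr(VW)|>t\}\le2e^{-cnt^2},\qquad 0<t\le1 .
\end{equation}
We therefore work on the event $\|W\|_{\max}\le C\gamma_n$, whose probability tends to one.

We identify $\sg\in\calL_G$ with the coordinate vector $x$ of $\sg-\sg_0$. Up to a constant, the log-likelihood is $-nf$, where
\begin{equation}\label{score}
f(x)=\tfrac12\{\log\det\sg+\tr(\Omega\hsg)\},\qquad
\partial_ef(x)=\tfrac12\tr\{\Omega(\sg-\hsg)\Omega E_e\}.
\end{equation}
To remove the pole of $h$, put $\iota=(np)^{-4}$ and let $\bar h$ be $h$ with its values on $[-\iota,\iota]$ replaced by their average. Let $\bar\pi_G$ be the prior \eqref{prior} with $\bar h$ and $\epsilon/2$ in place of $h$ and $\epsilon$. By Lemma \ref{lem:horseshoe}(b), it is enough to study the corresponding posterior $\bar\Pi_G$. It has density proportional to $e^{-nF}$ on the bounded convex set $\calD=\{x:\sg\in\calU(\epsilon/2)\}$, where
\[
F=f-n^{-1}\log\bar\pi_G .
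\]
We repeatedly use the following \emph{translation bound}. If a probability density $\phi$ satisfies $\phi(x)\le\alpha\phi(x-v)$ on some set, for a fixed vector $v$, then that set has probability at most $\alpha$.

\medskip\noindent
{\bf Proof of Theorem \ref{thm:screened}}. Condition (C1) was checked in Section \ref{sec:example}. All nonzero correlations are at least $cb\gg\gamma_n$ in absolute value, so $\bbP_0(\hat S_r=S_0)\to1$. Hence we may take $G=S_0$. By \eqref{mu} and the choice of $m$ and $\eta$,
\[
\mu_n\gtrsim\min(1,n^{(\beta-1)/2-\eta})\gg\gamma_n .
\]
Put
\[
J=\calI_{S_0}(\sg_*)^{-1},\qquad \xi_e=\tfrac12\tr(\Omega_*W\Omega_*E_e).
\]
Since $\sg_*$ has bounded spectrum, $\|J\|\le C$. Each $(J\xi)_e$ is therefore of the form $\tr(VW)$ with $V$ nonrandom and $\|V\|_F\le C$. By \eqref{bern}, we may also assume $\|J\xi\|_\infty\le C\gamma_n$.

\emph{Step 1: a convex minorant.} Let $\delta\le1/2$ be as in Lemma \ref{lem:tangent}. For $t>0$ define the box
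\[
\calB_t=\{x:\ |x_e|\le tb/6\text{ for weak }e,\ \ |x_e|\le t\delta/3\text{ for all other }e\}.
\]
Then $\calB_3\subset\calD$, and on $\calB_3$ every entry of $\sg$ in $S_0$ has absolute value at least $b/2$. For $b/2\le|\sigma'|\le2/\epsilon$ and $|\sigma|\le2/\epsilon$, Lemma \ref{lem:horseshoe}(a) gives
\[
\log\bar h(\sigma)\le\log\bar h(\sigma')+(\log\bar h)'(\sigma')(\sigma-\sigma')+Cb^{-2}(\log n)(\sigma-\sigma')^2 .
\]
Indeed, this is Taylor's theorem if $|\sigma-\sigma'|\le b/4$. Otherwise it follows from $\bar h(\sigma)/\bar h(\sigma')\le n^C$ and $|(\log\bar h)'(\sigma')|\le C/b$. Since $(\log n)/(nb^2)\to0$, Lemma \ref{lem:tangent} yields
\begin{align}
F(x)&\ge F(y)+\langle\nabla F(y),x-y\rangle+c\|x-y\|_2^2, && y\in\calB_3,\ x\in\calD,\label{lower}\\
F(x)&\le F(y)+\langle\nabla F(y),x-y\rangle+C\|x-y\|_2^2, && x,y\in\calB_3.\label{upper}
\end{align}
Let $\underline F(x)$ be the supremum over $y\in\calB_3$ of the right side of \eqref{lower}. This function is convex, is at most $F$ on $\calD$, and equals $F$ on $\calB_3$. Keeping $n$ and the data fixed, for real $N\ge n$ let $\nu_N$ be the probability measure on $\calD$ with density proportional to $e^{-N\underline F}$.

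\emph{Step 2: the mass inside $\calB_2$.} Fix a coordinate $e$ and a sign. Let $v$ be $\pm\gamma_n$ times the $e$th column of $J$, so that $\|v\|_2\le C\gamma_n=o(b)$. Suppose that $x\in\calB_2$ and $\pm(J\nabla F(x))_e>M\gamma_n$. Then $x-v\in\calB_3$, and \eqref{upper} gives $F(x-v)\le F(x)-(M-C)\gamma_n^2$. By the translation bound and a union bound, we can fix $M$ such that
\[
\nu_N\{x\in\calB_2:\|J\nabla F(x)\|_\infty>M\gamma_n\}\le n^{-3}\qquad\text{for all }N\ge n .
\]
Let $\calG$ be the set given by Lemma \ref{lem:fixed} for this $M$. Its weak coordinates are $O(\gamma_n)=o(b)$, and all its coordinates are at most $C_1(\delta_0+\gamma_n)$ in absolute value. For small $\delta_0$ it therefore lies in the interior of $\calB_1$.

If $x\in\calB_2$ and $\|J\nabla F(x)\|_\infty\le M\gamma_n$, the lemma provides $y\in\calG$ with $\nabla F(y)=\nabla F(x)$. Adding \eqref{lower} for $(x,y)$ and for $(y,x)$ shows that $x=y$. Thus
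\begin{equation}\label{shell}
\nu_N(\calB_2\setminus\calG)\le n^{-3}\qquad\text{for all }N\ge n .
\end{equation}

\emph{Step 3: the mass outside $\calB_2$.} The measure $\nu_N$ has a log-concave density, so $\varphi_N(t)=\nu_N(\calB_t)$ is log-concave in $t$ \citep{prekopa}. Also $\varphi_N(n)=1$, because $\calD\subset\calB_n$. If $\varphi_N(1)\ge1/2$, then \eqref{shell} gives
\[
-\log\varphi_N(1)\le(n-1)\log\frac{\varphi_N(2)}{\varphi_N(1)}\le2n^{-2}.
\]
Hence $\varphi_N(1)$ never lies in $[1/2,1-2n^{-2})$.

Lemma \ref{lem:fixed} with $z=0$ gives $y^\circ\in\calG$ with $\nabla F(y^\circ)=0$, so that $\underline F(x)\ge\underline F(y^\circ)+c\|x-y^\circ\|_2^2$. As $y^\circ$ is interior to $\calB_1$, it follows that $\varphi_N(1)\to1$ when $N\to\infty$. Since $\varphi_N(1)$ is continuous in $N$, we conclude that $\varphi_n(1)\ge1-2n^{-2}$.

Finally, $F\ge\underline F$ with equality on $\calG$. Therefore
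\[
\bar\Pi_{S_0}(\calG)\ge\nu_n(\calG)\ge1-3n^{-2}.
\]
On $\calG$ we have $\sigma_{11}-\sigma_{0,11}\ge\mu_n$, and Lemma \ref{lem:horseshoe}(b) completes the proof. \qed

\noindent
{\bf Proof of Theorem \ref{thm:unscreened}}. Let $G$ be all pairs, $\Delta=\sg-\sg_0$ and $\zeta_n=\sqrt{p/n}\,\log n$. By Lemma \ref{lem:frob}, we may restrict attention to $\|\Delta\|_F\le C\zeta_n$. With probability tending to one, $\|W\|\le C\sqrt{p/n}$ \citep{vershynin}. Then $\|\hsg\|\le C$, and hence $|\partial_e^2f|\le C$ on $\calD$.

Suppose that $\pm\partial_ef(x)>M\gamma_n$. Moving coordinate $e$ by $\mp\gamma_n$ keeps $x$ in $\calD$ and lowers $nf$ by at least $(M-C)\log n$. By Lemma \ref{lem:horseshoe}(a), it changes the prior density by a factor of at most $n^C$. The translation bound shows that this event has $\bar\Pi_G$-probability at most $n^{C-M}$. Take $M$ large and use a union bound over the coordinates. By \eqref{score}, the matrix $R=\Omega(\Delta-W)\Omega$ then satisfies
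\[
\|R\|_{\max}\le2M\gamma_n,\qquad\|R\|\le C\zeta_n
\]
with posterior probability tending to one. Now
\[
\Delta-W=\sg R\sg=\sg_0R\sg_0+\Delta R\sg+\sg_0R\Delta,
\]
and therefore
\[
\|\Delta\|_{\max}\le\|W\|_{\max}+\|\sg_0\|_1^2\|R\|_{\max}+C\|\Delta\|\,\|R\|\lesssim\gamma_n+\zeta_n^2 .
\]
Lemma \ref{lem:horseshoe}(b) transfers this bound to the BM posterior. \qed

\noindent
{\bf Proof of Theorem \ref{thm:stable}}. Write $\calI=\calI_G(\sg_0)$, and note that $\kappa\ge c$. Let $\delta$ be as in Lemma \ref{lem:tangent}. On $\|y\|_\infty\le\delta$, the inverse covariance is bounded and Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. For symmetric $H,H'$ we have $\|HVH'\|_{\max}\le\|H\|_1\|V\|_{\max}\|H'\|_1$. Thus \eqref{score} gives, on this box,
\begin{equation}\label{lip}
\|\nabla f(y)-\calI y\|_\infty\le C(\gamma_n+\|y\|_\infty^2),\qquad
\|\nabla f(y)-\nabla f(y')\|_\infty\le C\|y-y'\|_\infty .
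\end{equation}

Fix any $x\in\calD$ and put $t=M\gamma_n$. Let $[\,\cdot\,]_t$ denote coordinatewise truncation to $[-t,t]$, and consider the continuous map
\[
(y,z)\mapsto\Big(y-\calI^{-1}\{\nabla f(y)-z\},\ [z+x-y]_t\Big)
\]
on $\{\|y\|_\infty\le2\kappa t\}\times\{\|z\|_\infty\le t\}$. By \eqref{lip}, its first component has norm at most $\kappa(t+C\gamma_n+C\kappa^2t^2)$. This is at most $2\kappa t$ for large $M$ and $n$, since $\kappa^2\gamma_n\to0$. Brouwer's theorem gives a fixed point. At that point $\nabla f(y)=z$, and $z_e=t\,{\rm sign}(x_e-y_e)$ whenever $x_e\ne y_e$.

Round each coordinate of $(x-y)/\gamma_n$ towards zero to obtain an integer vector $u$, and put $y'=x-\gamma_nu$. Then $\|y'-y\|_\infty\le\gamma_n$, so $\|y'\|_\infty\le2\kappa t+\gamma_n\le\delta$. Lemma \ref{lem:tangent} and \eqref{lip} give
\[
nf(x)-nf(y')\ge n\gamma_n\langle\nabla f(y'),u\rangle\ge(M-C)(\log n)\sum_e|u_e| .
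\]
The vectors $x$ and $y'$ differ in at most $\sum_e|u_e|$ coordinates. Each of these changes the prior density by a factor of at most $n^C$. Hence the density $\phi$ of $\bar\Pi_G$ satisfies
\begin{equation}\label{move}
\phi(x)\le n^{-(M-C)\sum_e|u_e|}\,\phi(x-\gamma_nu).
\end{equation}
If $\|x\|_\infty>2\kappa t+\gamma_n$, then $u\ne0$. So every such $x$ satisfies \eqref{move} for some nonzero integer vector $u$. Summing the translation bound over all of these vectors gives
\[
\bar\Pi_G\{\|x\|_\infty>2\kappa t+\gamma_n\}\le(1+4n^{C-M})^{p+|G|}-1\longrightarrow0
\]
for large $M$. Since $G$ has bounded degree, $\|\sg-\sg_0\|\le C\|x\|_\infty$. The result follows from Lemma \ref{lem:horseshoe}(b). \qed

\noindent
{\bf Proof of Corollary \ref{cor:repair}}. By \eqref{K}, the number of added pairs is
\[
\sum_{k<K}m^{2k}\le\frac{16}{15}m^{2K-2}\le\frac{4p}{15m^4}<\frac p{900}.
\]
Lemma \ref{lem:tree}(a) gives $\kappa_{G^+}(\sg_*)\le C$. Since $\|\sg_0^{-1}-\Omega_*\|_1\le Cb$, we have $\|\calI_{G^+}(\sg_0)-\calI_{G^+}(\sg_*)\|_1\le Cb$. A Neumann series then gives $\kappa_{G^+}(\sg_0)\le C$, and Theorem \ref{thm:stable} applies. \qed

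\section*{Appendix B. Amplification on the tree}

This appendix concerns the matrices of Section \ref{sec:example}, with $J$, $\xi$ and $F$ as in the proof of Theorem \ref{thm:screened}. The level $\ell(e)$ of a coordinate is the smaller of the levels of its two variables. We write $11$ for the coordinate of $\sigma_{11}$.

\begin{lemma}\label{lem:tree}
Let $K\ge1$. There is a constant $C$, depending only on $m$, such that
\begin{enumerate}
\item[(a)] $\kappa_{G^+}(\sg_*)\le C$;
\item[(b)] $\sum_{e':\,\ell(e')=k}|J_{ee'}|\le CA^{k-\ell(e)}$ for all $e$ and $k$;
\item[(c)] $-\sum_{e'\ {\rm weak}}J_{11,e'}\ge A^K$.
\end{enumerate}
\end{lemma}

\noindent
{\bf Proof}. Partition $\Gamma\in\calL_{G^+}$ into the $U$ variables and the rest, indexed by $Y$. The block $\Gamma_{UU}$ is diagonal, and $\Gamma_{YU}$ is supported on the support of $B$. The blocks of $\Xi=L\Gamma L^T$ are
\[
\Xi_{UU}=\Gamma_{UU},\quad \Xi_{YU}=B\Gamma_{UU}+\Gamma_{YU},\quad
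\Xi_{YY}=B\Gamma_{UU}B^T+B\Gamma_{UY}+\Gamma_{YU}B^T+\Gamma_{YY}.
\]
Thus $\Gamma\mapsto\Xi$ maps $\calL_{G^+}$ into itself, and it is a bijection because $L$ is invertible. Moreover, $\tr(\Omega_*\Xi\Omega_*\Xi)=\tr(\Gamma^2)$.

Give $\Gamma$ independent centred normal coordinates, with variance 2 on the diagonal and 1 on $G^+$. Its density is proportional to $e^{-\tr(\Gamma^2)/4}$, so the coordinates of $\Xi$ have covariance matrix $\Psi=\calI_{G^+}(\sg_*)^{-1}$. By the block formulas, each row of $\Psi$ has a bounded number of nonzero entries. These are bounded, and they join coordinates whose levels differ by a bounded amount. This proves (a).

Let $t_v$ be the entry of $\Xi$ at the twins of $v$. Explicitly,
\[
t_v=-ms_v\Gamma_{U_vU_v}+\sum_{w\leftarrow v}s_w\Gamma_{U_wU_w}
+\sum_w\big(B_{Y_vU_w}\Gamma_{U_wZ_v}+B_{Z_vU_w}\Gamma_{U_wY_v}\big)+\Gamma_{Y_vZ_v}.
\]
Hence
\[
\Var(t_v)=4m^2+2(m^2+m)+1=2m^2(q+q^{-1}).
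\]
For $v\ne w$, $\Cov(t_v,t_w)$ equals $-2m$ if the nodes are adjacent, and zero otherwise. Also $\Cov(\Xi_{11},t_v)$ equals $-2m$ if $v=o$, and zero otherwise.

Let $t=(t_v)_{\ell(v)<K}$ and $\Theta=\Cov(t)$. Restricting to $\calL_{S_0}$ means conditioning on $t=0$. So, on the coordinates of $\calL_{S_0}$,
\begin{equation}\label{schur}
J=\Psi-\Psi_{\cdot t}\Theta^{-1}\Psi_{t\cdot}.
\end{equation}
The matrix $\Theta$ is positive definite with nonpositive off-diagonal entries, so $\Theta^{-1}$ is entrywise nonnegative. On a vector $\phi$ that depends only on the level $i$, it acts by
\begin{equation}\label{radial}
(\Theta\phi)_i=2m^2(q+q^{-1})\phi_i-2m\phi_{i-1}-2m^3\phi_{i+1},\qquad0\le i<K,
\end{equation}
where the terms in $\phi_{-1}$ and $\phi_K$ are omitted. When no term is omitted, the right side vanishes for $\phi_i=A^{-i}$ and for $\phi_i=(q/m)^i$.

Fix $0\le k<K$, and let $1_k$ be the indicator of level $k$. Take $\phi_i=A^{k-i}$ for $i\le k$ and $\phi_i=(q/m)^{i-k}$ for $i\ge k$. With no term omitted, \eqref{radial} is zero for $i\ne k$ and equals $2m^2(q^{-1}-q)\ge1$ for $i=k$. Omitting terms only increases it, so $\Theta\phi\ge1_k$. Since $q/m\le1/A$, we obtain
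\[
0\le(\Theta^{-1}1_k)_i\le\phi_i\le A^{k-i}.
\]
Together with \eqref{schur} and the sparsity of $\Psi$ described above, this proves (b).

For (c), take $\phi_i=A^{-i-1}-(q/m)^{i+1}$. Then $\phi_{-1}=0$, so $\Theta\phi=2m^3\phi_K1_{K-1}$. The covariance of $t$ with $\sum_{\ell(w)=K}t_w$ is $-2m^31_{K-1}$, and $\Xi_{11}$ is uncorrelated with this sum. Now \eqref{schur} gives
\[
-\sum_{e'\ {\rm weak}}J_{11,e'}=4m^4(\Theta^{-1}1_{K-1})_0=2m\frac{\phi_0}{\phi_K}\ge2m(1-q^2)A^K\ge A^K.
\]
\qed

The next lemma shows that the nonlinear terms of the score equation do not cancel this amplification. Put $w_k=\mu_nA^{-k}+\gamma_n$, and note that $w_K\le2\gamma_n$.

\begin{lemma}\label{lem:fixed}
Fix $M,C_0>0$. Assume (C2), $\mu_n/\gamma_n\to\infty$ and $\|W\|_{\max}+\|J\xi\|_\infty\le C_0\gamma_n$. There is a constant $C_1=C_1(m,M,C_0)$ such that the following holds for small $\delta_0$ and large $n$. For every $z$ with $\|z\|_\infty\le M\gamma_n$, the equation $J\nabla F(y)=z$ has a solution in
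\[
\calG=\{y:\ |y_e|\le C_1w_{\ell(e)}\text{ for all }e,\ \ y_{11}\ge\mu_n\}.
\]
\end{lemma}

\noindent
{\bf Proof}. Let $g_e=2/(nb)$ for weak $e$, and $g_e=0$ otherwise. Define the remainder $Q$ by
\[
\nabla F(y)=J^{-1}y-\xi+g+Q(y).
\]
We seek a fixed point of $\Phi(y)=z+J\xi-Jg-JQ(y)$. By Lemma \ref{lem:tree}(b), we can choose $C_1$ such that
\[
|(z+J\xi-Jg)_e|\le(C_1-1)w_{\ell(e)}\qquad\text{for all }e.
\]
Let $\calK=\{y:|y_e|\le C_1w_{\ell(e)}\text{ for all }e\}$. We bound $Q$ on $\calK$, with constants $C'$ that may depend on $C_1$ but not on $\delta_0$.

Let $\sg$ correspond to $y\in\calK$, and put $V=\sg-\sg_*$ and $D=\sg-\hsg$. For all variables $i,j$,
\[
|V_{ij}|\le C'(w_{\ell(i)}+b),\qquad |D_{ij}|\le C'w_{\ell(i)} .
\]
The norm $\|H\|_A=\max_i\sum_j|H_{ij}|A^{|\ell(i)-\ell(j)|}$ is submultiplicative. We have $\|\Omega_*\|_A\le C$ and $\|V\|_A\le C'(\delta_0+b)$. A Neumann series therefore gives $\|\Omega\|_A\le C$ for small $\delta_0$. Since $w_{k'}\le A^{|k-k'|}w_k$, every entry in row $i$ of $\Omega D\Omega$ or $\Omega D\Omega_*$ is at most $C'w_{\ell(i)}$ in absolute value.

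From $\Omega-\Omega_*=-\Omega_*V\Omega$ we obtain
\[
\Omega D\Omega-\Omega_*D\Omega_*=-\Omega_*V(\Omega D\Omega)-\{\Omega_*V(\Omega D\Omega_*)\}^T .
\]
Row $i$ of $\Omega_*V$ has a bounded number of nonzero entries. Each is at most $C'(w_{\ell(i)}+b)$ in absolute value and lies in a column whose level is within two of $\ell(i)$. The two variables of a coordinate differ in level by at most one. By \eqref{score}, the likelihood thus contributes to $|Q_e|$ at most
\[
C'(w_k+b)w_k\le C'(\mu_n^2A^{-2k}+b^2),\qquad k=\ell(e).
\]

The prior contributes $O(1/n)=o(b^2)$ at coordinates that are not weak. At a weak coordinate, $|y_e|\le2C_1\gamma_n=o(b)$. By Lemma \ref{lem:horseshoe}(a), its contribution there is
\[
-n^{-1}(\log h)'(b+y_e)-2/(nb)=o\{1/(nb)\},
\]
uniformly in $e$ and $y$. Lemma \ref{lem:tree}(b) and $A^K=nb\mu_n$ now give
\begin{align*}
|(JQ(y))_e|&\le C'A^{-\ell(e)}\Big\{\sum_{k=0}^{K+1}A^k(\mu_n^2A^{-2k}+b^2)+o(\mu_n)\Big\}\\
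&\le C'\mu_nA^{-\ell(e)}\{\delta_0+nb^3+o(1)\}\ \le\ \tfrac12\mu_nA^{-\ell(e)}
\end{align*}
for small $\delta_0$, because $nb^3\to0$. Thus $\Phi$ maps $\calK$ continuously into itself, and it has a fixed point $y$ by Brouwer's theorem. By Lemma \ref{lem:tree}(c), $-(Jg)_{11}\ge2\mu_n$. Hence
\[
y_{11}\ge2\mu_n-\mu_n/2-(M+C_0)\gamma_n\ge\mu_n.
\]
\qed

\section*{Appendix C. Auxiliary results}

The function $f$ is convex on $\{0\prec\sg\prec2\hsg\}$ \citep{zwiernik}, but this set is empty when $p>n$. The next lemma is a substitute that holds in any dimension. It says that the tangent planes of $f$ near $\sg_0$ lie below $f$ on all of $\calD$.

\begin{lemma}\label{lem:tangent}
Let $G\supset S_0$ have bounded degree. Assume $\sg_0\in\calU(\epsilon_0)$, $0<\epsilon<\epsilon_0$ and $\|\sg_0^{-1}\|_1=O(1)$. There are constants $\delta,c,C>0$ with the following properties. Every $y$ with $\|y\|_\infty\le\delta$ corresponds to a matrix $\sg'\in\calU(\epsilon)$ with $\|\sg'^{-1}\|_1\le C$. If also $\|W\|_{\max}\le\delta$, then
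\[
f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge c\|x-y\|_2^2\qquad\text{for all }x\in\calD,
\]
and the Hessian of $f$ at $y$ has spectral norm at most $C$.
\end{lemma}

\noindent
{\bf Proof}. The first claim follows from $\|\sg'-\sg_0\|_1\le C\delta$ and a Neumann series. Write $\Omega'=\sg'^{-1}$.

For $V\in\calL_G$, let $a_i=\sum_j|V_{ij}|$. Bounded degree gives $\|a\|_2^2\le C\|V\|_F^2$. Hence, for symmetric $H$ and $H'$,
\begin{equation}\label{trace}
|\tr(HVH'V)|\le\|H\|_{\max}\sum_{i,j}a_i|H'_{ij}|a_j\le C\|H\|_{\max}\|H'\|_1\|V\|_F^2 .
\end{equation}
The second derivative of $f$ at $y$ in direction $V$ is $\tr\{(\Omega'\hsg\Omega'-\Omega'/2)V\Omega'V\}$. So \eqref{trace} proves the Hessian bound.

Now let $V=\sg-\sg'$, where $\sg$ corresponds to $x$. Put $T=\Omega'^{1/2}V\Omega'^{1/2}$ and $\tilde S=\Omega'^{1/2}\hsg\Omega'^{1/2}$. Twice the quantity to be bounded equals
\begin{equation}\label{bregman}
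\tr\{\log(I+T)-T\}+\tr\{\tilde ST^2(I+T)^{-1}\}.
\end{equation}
The eigenvalues $t$ of $T$ satisfy $\epsilon^2/2\le1+t\le2/\epsilon^2$. On this interval,
\[
\log(1+t)-t+\frac{t^2}{1+t}=\log(1+t)-\frac t{1+t}\ge2c_0t^2
\]
for some $c_0>0$. By the Weierstrass theorem, there is a polynomial $P$, depending only on $\epsilon$, with $(1+t)^{-1}-c_0\le P(t)\le(1+t)^{-1}$ on the same interval. Since $\tilde S$ is positive semidefinite, replacing $(I+T)^{-1}$ by $P(T)$ can only decrease \eqref{bregman}. Therefore \eqref{bregman} is at least
\[
c_0\|T\|_F^2+\tr\{(\tilde S-I)T^2P(T)\}.
\]
For $0\le i\le\deg P$,
\[
\tr\{(\tilde S-I)T^{i+2}\}=\tr(HVH_iV),\qquad H=\Omega'(\hsg-\sg')\Omega',\quad H_i=\Omega'(V\Omega')^i .
\]
Here $\|H\|_{\max}\le C\delta$. Also $\|H_i\|_1\le C$, because $V$ has bounded entries and bounded degree. By \eqref{trace}, these terms total at most $C\delta\|V\|_F^2$ in absolute value. Since $\|T\|_F\ge\epsilon\|V\|_F$, a small $\delta$ gives the result. \qed

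\begin{lemma}\label{lem:horseshoe}
Assume (C1) and (C2).
\begin{enumerate}
\item[(a)] We have $h(x)\le C\tau_1/x^2$ for all $x\neq0$, and $n^{-C}\le\bar h(x)\le n^C$ for $|x|\le2/\epsilon$. Uniformly in $|x|\ge(\log n)/(4\sqrt n)$,
\[
(\log h)'(x)=-\{2+o(1)\}/x,\qquad|(\log h)''(x)|\le C/x^2 .
\]
\item[(b)] Suppose $\|W\|_{\max}\le1$. Let $\calG\subset\calL_G$ be closed, and let $\calG'$ be its closed $2\iota$-neighbourhood in $(\calL_G,\|\cdot\|_{\max})$. If $\calG'\subset\calU(\epsilon)$ and $\bar\Pi_G(\calG)\ge1-\alpha\ge1/2$, then $\pi_G(\calG'\mid\bfX_n)\ge1-8\alpha$.
\end{enumerate}
\end{lemma}

\noindent
{\bf Proof}. (a) Put $z=x^2/(2\tau_1^2)$ and $M_k=\int_0^\infty u^ke^{-uz}(1+u)^{-1}du$. From $1-u\le(1+u)^{-1}\le1$ we get $M_0\le1/z$ and $M_k=k!\,z^{-k-1}\{1+O(1/z)\}$ for $k\le2$. By \eqref{horseshoe}, $h$ is a constant multiple of $M_0/\tau_1$, and
\[
(\log h)'=-\frac x{\tau_1^2}\frac{M_1}{M_0},\qquad
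(\log h)''=-\frac1{\tau_1^2}\frac{M_1}{M_0}+\frac{x^2}{\tau_1^4}\Big(\frac{M_2}{M_0}-\frac{M_1^2}{M_0^2}\Big).
\]
The claims about $h$ follow, since $\tau_1\sqrt n\to0$. As $h$ is a probability density that decreases in $|x|$, we have $c\tau_1\le\bar h\le1/(2\iota)$ on $[-2/\epsilon,2/\epsilon]$.

(b) Draw $\sg$ from the prior \eqref{prior} without the eigenvalue restriction. Obtain $\bar\sg$ by redrawing uniformly on $[-\iota,\iota]$ each entry in $G$ that falls in this interval. The entries of $\bar\sg$ in $G$ are independent with density $\bar h$, and $\|\sg-\bar\sg\|_{\max}\le2\iota$. If $\sg\in\calU(\epsilon)$, then $\bar\sg\in\calU(\epsilon/2)$. In that case \eqref{score} and $\|\hsg\|\le Cp$ give $n|f(\sg)-f(\bar\sg)|\le Cnp^3\iota\le\log2$. Consequently,
\begin{align*}
\bbE\{e^{-nf(\sg)};\ \sg\in\calU(\epsilon)\setminus\calG'\}&\le2\,\bbE\{e^{-nf(\bar\sg)};\ \bar\sg\in\calU(\epsilon/2)\setminus\calG\},\\
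\bbE\{e^{-nf(\sg)};\ \sg\in\calG'\}&\ge\tfrac12\,\bbE\{e^{-nf(\bar\sg)};\ \bar\sg\in\calG\}.
\end{align*}
The ratio of the two left sides is at most $4\alpha/(1-\alpha)\le8\alpha$. \qed

The last lemma is a variant of the Frobenius rates of \citet{bm} and \citet{sbm}. We give up a logarithm in order to cover all of (C2).

\begin{lemma}\label{lem:frob}
Assume (C1) with $\beta<1$, and (C2). For any nonrandom pattern $G\supset S_0$ and a large constant $C$,
\[
\bar\Pi_G\big\{\|\sg-\sg_0\|_F>C\sqrt{p/n}\,\log n\big\}\longrightarrow0\quad\text{in $\bbP_0$-probability.}
\]
\end{lemma}

\noindent
{\bf Proof}. We use Theorem 8.9 of \citet{ghosal}. It gives the Hellinger rate $\zeta$ if, for some $\bar\zeta\le\zeta$ with $n\bar\zeta^2\to\infty$ and some constant $C_2$, the following hold.
\begin{itemize}
\item The set where the Kullback--Leibler divergence and variation are at most $\bar\zeta^2$ has prior mass at least $e^{-C_2n\bar\zeta^2}$.
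\item Some sieve has Hellinger entropy $O(n\zeta^2)$ at radius $\zeta$, and its complement has prior mass at most $e^{-(C_2+4)n\bar\zeta^2}$.
\end{itemize}
On $\calU(\epsilon/2)$, simultaneous diagonalization shows that the Hellinger distance is of order $\min(1,\|\sg-\sg'\|_F)$. It also shows that the divergence and variation are $O(\|\sg-\sg'\|_F^2)$ when $\|\sg-\sg'\|_F\le1$. We take $\bar\zeta^2\asymp p(\log n)/n$ and $\zeta^2\asymp p(\log n)^2/n$.

First drop the eigenvalue restriction from $\bar\pi_G$, so that the entries are independent. By Lemma \ref{lem:horseshoe}(a), each off-diagonal entry satisfies
\begin{equation}\label{moment}
\bbE\min(n\sigma_{jk}^2,1)\le C\tau_1\sqrt n+n\iota^2\le C\sqrt{\log p}/p .
\end{equation}
With probability at least $e^{-Cp\log n}$, the $O(p)$ entries on the diagonal and in $S_0$ are all within $n^{-1/2}$ of their true values. By \eqref{moment}, the remaining entries are all at most $n^{-1/2}$ in absolute value with probability at least $e^{-Cp\sqrt{\log p}}$. Given this, Markov's inequality bounds their sum of squares by $Cp\sqrt{\log p}/n$ with probability at least $1/2$.

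The ball $\|\sg-\sg_0\|_F^2\le Cp(\log n)/n$ thus has mass at least $e^{-Cp\log n}$. It lies in $\calU(\epsilon/2)$. This proves the first requirement, and it shows that restoring the eigenvalue restriction multiplies probabilities by at most $e^{Cp\log n}$.

Let $\chi(\sg)=\sum_{j<k}\min(n\sigma_{jk}^2,1)$, and take the sieve $\{\chi\le Mp\log n\}\cap\calU(\epsilon/2)$. By \eqref{moment}, $\bbE e^{\chi}\le e^{Cp\sqrt{\log p}}$ without the restriction. The complement of the sieve therefore has $\bar\pi_G$-mass at most $e^{-(M-C)p\log n}$, which suffices for large $M$.

A matrix in the sieve has at most $Mp\log n$ off-diagonal pairs exceeding $n^{-1/2}$ in absolute value. Round these and the diagonal to a grid of width $n^{-1/2}$, and set the other entries to zero. The squared Frobenius error is $O\{p(\log n)/n\}=o(\zeta^2)$. The logarithm of the number of possible results is $O\{p(\log n)^2\}$. This proves the entropy bound. \qed

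\begin{thebibliography}{99}
\small

\bibitem[Bickel and Levina(2008)]{bickel}
P.~J. Bickel and E.~Levina. Covariance regularization by thresholding. \emph{Ann. Statist.}, 36:2577--2604, 2008.

\bibitem[Cai and Liu(2011)]{cailiu}
T.~Cai and W.~Liu. Adaptive thresholding for sparse covariance matrix estimation. \emph{J. Amer. Statist. Assoc.}, 106:672--684, 2011.

\bibitem[Cai and Zhou(2012)]{caizhou}
T.~T. Cai and H.~H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.}, 40:2389--2420, 2012.

\bibitem[Carvalho et~al.(2010)]{carvalho}
C.~M. Carvalho, N.~G. Polson, and J.~G. Scott. The horseshoe estimator for sparse signals. \emph{Biometrika}, 97:465--480, 2010.

\bibitem[Chaudhuri et~al.(2007)]{chaudhuri}
S.~Chaudhuri, M.~Drton, and T.~S. Richardson. Estimation of a covariance matrix with zeros. \emph{Biometrika}, 94:199--216, 2007.

\bibitem[Ghosal and van~der Vaart(2017)]{ghosal}
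S.~Ghosal and A.~van~der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem[Hahn et~al.(2018)]{hahn}
P.~R. Hahn, C.~M. Carvalho, D.~Puelz, and J.~He. Regularization and confounding in linear regression for treatment effect estimation. \emph{Bayesian Anal.}, 13:163--182, 2018.

\bibitem[Khare and Rajaratnam(2011)]{khare}
K.~Khare and B.~Rajaratnam. Wishart distributions for decomposable covariance graph models. \emph{Ann. Statist.}, 39:514--555, 2011.

\bibitem[Lam and Fan(2009)]{lamfan}
C.~Lam and J.~Fan. Sparsistency and rates of convergence in large covariance matrix estimation. \emph{Ann. Statist.}, 37:4254--4278, 2009.

\bibitem[Lee et~al.(2022a)]{bm}
K.~Lee, S.~Jo, and J.~Lee. The beta-mixture shrinkage prior for sparse covariances with near-minimax posterior convergence rate. \emph{J. Multivariate Anal.}, 192:105067, 2022a.

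\bibitem[Lee et~al.(2022b)]{sbm}
K.~Lee, S.~Jo, K.~Lee, and J.~Lee. Scalable and optimal Bayesian inference for sparse covariance matrices via screened beta-mixture prior. arXiv:2206.12773, 2022b. Published in \emph{Bayesian Anal.}, doi:10.1214/24-BA1495. Theorem numbers refer to the arXiv version.

\bibitem[Lee and Lee(2023)]{ppp}
K.~Lee and J.~Lee. Post-processed posteriors for sparse covariances. \emph{J. Econometrics}, 236:105475, 2023.

\bibitem[Morgan(1939)]{morgan}
W.~A. Morgan. A test for the significance of the difference between the two variances in a sample from a normal bivariate population. \emph{Biometrika}, 31:13--19, 1939.

\bibitem[Neyman and Scott(1948)]{neyman}
J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.

\bibitem[Pitman(1939)]{pitman}
E.~J.~G. Pitman. A note on normal correlation. \emph{Biometrika}, 31:9--12, 1939.

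\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem[Ravikumar et~al.(2011)]{ravikumar}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.}, 5:935--980, 2011.

\bibitem[Ritov et~al.(2014)]{ritov}
Y.~Ritov, P.~J. Bickel, A.~C. Gamst, and B.~J.~K. Kleijn. The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statist. Sci.}, 29:619--639, 2014.

\bibitem[Sarkar et~al.(2023)]{sarkar}
P.~Sarkar, K.~Khare, and M.~Ghosh. Posterior consistency in multi-response regression models with non-informative priors for the error covariance matrix in growing dimensions. arXiv:2305.13743, 2023.

\bibitem[Sung and Lee(2021)]{sung}
B.~Sung and J.~Lee. Covariance structure estimation with Laplace approximation. arXiv:2111.02637, 2021.

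\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wang(2015)]{wang}
H.~Wang. Scaling it up: stochastic search structure learning in graphical models. \emph{Bayesian Anal.}, 10:351--377, 2015.

\bibitem[Zwiernik et~al.(2017)]{zwiernik}
P.~Zwiernik, C.~Uhler, and D.~Richards. Maximum likelihood estimation for linear Gaussian covariance models. \emph{J. R. Stat. Soc. Ser. B}, 79:1269--1292, 2017.

\end{thebibliography}

\end{document}
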